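# Clustering on Sliding Windows When the Objective Is Chosen at Query Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-clustering in the sliding window model when the objective is not known while the stream is read. The algorithm is given a family $\mathcal G$ of loss functions. A query names some $G\in\mathcal G$ and asks for $k$ centers $S$ that approximately minimize $\sum_x G(d(x,S))$ over the last $W$ points.

For every family of losses obeying an approximate triangle inequality, we show that $\Theta(k\Lambda)$ stored points are necessary and sufficient for an $O(1)$-approximation in general metric spaces. Here $\Lambda$ is a combinatorial parameter of $\mathcal G$ whose definition involves neither streams nor metric spaces.

Two standard ways of interpolating between $k$-median and $k$-means turn out to differ. For polynomial aspect ratio, the powers $t^p$ with $1\le p\le2$ need $\Theta(k\log^{3/2}W)$ points, while the Huber losses need $\Theta(k\log^2W)$. The latter amount suffices for all such losses at once. For convex losses in Euclidean space, the same data structure maintains $(1\pm\epsilon)$-coresets.

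## 1 Introduction

In the sliding window model [DGIM02], an algorithm reads a stream once and answers questions about its last $W$ elements in space much smaller than $W$. Braverman, Lang, Levin and Monemizadeh [BLLM15] gave the first $O(1)$-approximation for metric $k$-median in polylogarithmic space in this model, settling a question of Babcock, Datar, Motwani and O'Callaghan [BDMO03].

Their key lemma says when an old part of the stream may be forgotten, and it needs only an approximate triangle inequality. It therefore applies to every objective $\sum_xG(d(x,S))$ in which doubling a distance multiplies the loss $G$ by at most a constant.

Their data structure, like its successors, must be told $G$ in advance, because it decides what to forget by comparing costs. But the right loss often depends on the data. One may want to compare $k$-median with $k$-means on the current window, or tune a Huber threshold to the current noise level, and the stream cannot be replayed. This raises the following question, which to our knowledge has not been studied.

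> *How much of the window must be stored if the loss is revealed only at query time, and all that is known beforehand is a family that contains it?*

### 1.1 Our Contribution

**Metric clustering with an unknown loss.** We answer the question for every family $\mathcal G$. Think of a pair $(m,r)$ as $m$ points at distance $r$ from their center, with cost $mG(r)$. A *ladder* is a sequence of pairs in which each pair costs at least as much as all earlier pairs together, under some loss in $\mathcal G$. Let $\Lambda$ be the length of the longest ladder with $1\le m\le W$ and $1\le r\le\Delta$, where nonzero distances lie in $[1,\Delta]$.

We give an $O(1)$-approximation that stores $O(k\Lambda)$ points (Theorem 13). We also prove that $\Omega(k\Lambda)$ points are necessary when $k\ge2$ and $W$ is not too small (Theorem 14). Computing $\Lambda$ (Theorem 4) gives the following optimal bounds.

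| Family $\mathcal G$ | Stored points | When $\Delta=W^{\Theta(1)}$ |
|---|---|---|
| powers $t^p$, $1\le p\le 2$ | $\Theta\big(k\log(W\Delta)\sqrt{\log\min(W,\Delta)}\big)$ | $\Theta(k\log^{3/2}W)$ |
| Huber losses | $\Theta(k\log W\log\Delta)$ | $\Theta(k\log^2W)$ |
| all losses with a fixed doubling constant $\lambda\ge4$ | $\Theta(k\log W\log\Delta)$ | $\Theta(k\log^2W)$ |

The algorithm keeps a weighted sample. It describes each sampled point by its weight and by its distance to newer points of at least that weight. If newer pairs outweigh this pair under every loss, the point has its weight doubled or dropped by a fair coin.

The analysis rests on two deterministic lemmas. The first extracts a long ladder from any large sample to which this rule no longer applies. The second shows that the pairs give a lower bound on the clustering cost in any metric space.

**Coresets with an unknown loss.** The algorithm above keeps $O(k\log W)$ timestamps with each point, so it is optimal in points but not in words. Changing one parameter gives a plain weighted sample occupying $O(k\Lambda\log(2k))$ words in total (Theorem 17). For convex losses in $\mathbb R^D$, a sample of $\epsilon^{-O(1)}(D+\log k+\log\log W\Delta)\,k\Lambda$ points is a $(1\pm\epsilon)$-coreset (Theorem 18).

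We do not know whether the factor $\log k$ in the number of words is needed. We have not optimized constants, and objectives without a doubling bound, such as $k$-center, are not covered.

### 1.2 Related Work

For one loss $t^p$ fixed in advance, the $O(k^3\log^6W)$ space of [BLLM15] was reduced by Borassi et al. [BEL+20] to $O(k\log^4W\log\log W)$ for polynomial aspect ratio. Epasto et al. [EMMZ22] obtained a $(1+\epsilon)$-approximation in Euclidean space. Woodruff, Zhong and Zhou [WZZ23] maintain coresets of $k\epsilon^{-O(1)}$ times polylogarithmically many points. For a fixed M-estimator in insertion-only streams, see [BFLR19].

Summaries for many clustering objectives have been studied offline. Bachem, Lucic and Lattanzi [BLL18] introduced one-shot coresets for all powers in a bounded range, paying a factor $\log n$ for a grid of exponents. Braverman, Jiang, Krauthgamer and Wu [BJKW19] treat ordered weighted objectives. Universal sliding window sketches are known for functions of frequency vectors [BOR14].

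We use several known ideas. Comparing an element only with newer ones goes back to priority sampling [BDM02], and resampling by importance relative to newer elements appears in [BDM+20]. Lemma 6 uses the random selection argument of Clarkson and Shor [CS89]. Ladders resemble the eluder dimension [RV13], and the square root in Theorem 4 is the one familiar from approximating convex curves by polygons [Dud74]. Section 4 uses the radii of Mettu and Plaxton [MP03, BCIS05] and standard coreset arguments [HM04, FL11].

**Outline.** Section 2 gives definitions and computes $\Lambda$ for the families above. Section 3 proves the upper and lower bounds for metric spaces, and Section 4 treats coresets. The remaining proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Clustering with a General Loss

Fix a constant $\lambda\ge2$, on which hidden constants may depend. Logarithms are to base 2.

**Definition 1 (Loss).** A *loss* is a nondecreasing function $G:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $G(2t)\le\lambda G(t)$.

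Every loss satisfies
$$G(a+b)\le\lambda\big(G(a)+G(b)\big),\qquad G(st)\ge s^{\log\lambda}\,G(t)/\lambda\quad(0<s\le1).\tag{1}$$
Thus $G\circ d$ obeys the $\lambda$-approximate triangle inequality of [BLLM15] for every metric $d$.

For a multiset $P$ let $\mathrm{cost}_G(P,S)=\sum_{x\in P}G(d(x,S))$, with the usual extension to weighted sets. Let $\mathrm{OPT}_G(P)$ be its minimum over $S\subseteq P$ with $|S|\le k$. Moving each center to its nearest point of $P$ at most doubles all distances. So any $k$ centers, inside $P$ or not, cost at least $\mathrm{OPT}_G(P)/\lambda$.

### 2.2 The Sliding Window Model

Points of a metric space arrive one at a time, and the *window* $P$ consists of the last $W$ of them. Nonzero distances between stream points lie in $[1,\Delta]$. We assume $W,\Delta\ge2$ and $k\le W$. Our algorithms measure distances only between points they hold.

Space means what is kept between arrivals. A word holds one point or $O(\log W)$ bits. The stream, the query time and the queried loss do not depend on the algorithm's coins.

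### 2.3 Ladders

**Definition 2 (Ladder).** Let $\gamma\ge1$. A sequence of pairs $(m_t,r_t)\in[1,W]\times[1,\Delta]$ is a *$\gamma$-ladder* for $\mathcal G$ if for every $t$ some $G_t\in\mathcal G$ satisfies
$$m_tG_t(r_t)\ \ge\ \gamma\sum_{s<t}m_sG_t(r_s).$$
We write $\Lambda=\Lambda(W,\Delta)$ for the greatest length of a $1$-ladder.

**Lemma 3.**

- (a) $\Lambda\ge\log W$.
- (b) $\Lambda(W^c,\Delta)\le c\,\Lambda(W,\Delta)$ for every positive integer $c$.
- (c) A $1$-ladder of length $T$ contains a $\gamma$-ladder of length at least $T/(4\gamma)$.

*Proof.* For (a), take $r_t=1$ and $m_t=1,2,4,\dots$. For (b), split the ladder into $c$ subsequences in each of which the masses $m_t$ differ by a factor of at most $W$, and rescale the masses.

For (c), select each term with probability $1/(2\gamma)$. By Markov's inequality, a selected term satisfies the $\gamma$-ladder inequality against the earlier selected terms with probability at least $1/2$. Keep the terms that do. ∎

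The Huber loss with threshold $\tau$ equals $t^2$ for $t\le\tau$ and $2\tau t-\tau^2$ otherwise.

**Theorem 4.**

- (a) Every family has $\Lambda=O(\log W\log\Delta)$.
- (b) The Huber losses with $\tau\in[1,\Delta]$ have $\Lambda=\Theta(\log W\log\Delta)$.
- (c) For constant $p_{\max}\ge2$, the powers $t^p$ with $1\le p\le p_{\max}$ have $\Lambda=\Theta\big(\log(W\Delta)\sqrt{\log\min(W,\Delta)}\big)$.

The proof is in Appendix A.1.

## 3 Metric Clustering in Sliding Windows

### 3.1 Covering

The data structure has an integer parameter $\kappa\ge1$, and we set $K=320\kappa k$. An *item* $x$ is a stream point with a timestamp and an integer *level* $b_x\ge0$. A *list* is a sequence of items ordered from newest to oldest.

Let $\delta(x,b,L)$ be the distance from $x$ to the $\kappa$-th nearest item of level at least $b$ in the list $L$. It is $\infty$ if there are fewer than $\kappa$ such items. When $0<\delta<\infty$, we call $(j,b)$ with $j=\lfloor\log\delta\rfloor$ the *cell* of $(x,b,L)$. The *value* of this cell is $\mathrm{val}_G(j,b)=2^bG(2^j)$.

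For an item $x$ of $L$, let $L_x$ be the list of newer items. The cell of $x$ is that of $(x,b_x,L_x)$, if it exists. The $i$-th newest item with cell $(j,b)$ receives the *label* $(j,i)$. Items with the same label thus have the same $j$ and distinct levels. The value of a label in $L$ is the largest value of the cell of an item carrying it. Define
$$\mathrm{rank}_G(L,v)=\sum_{\text{labels }a\text{ of }L}\min\{1,\ \mathrm{val}_G(a)/v\}.$$

**Definition 5 (Covering).** A list $L$ *covers* $x$ at level $b$ if $\delta(x,b,L)=0$, or if $(x,b,L)$ has a cell $z$ and $\mathrm{rank}_G(L,\mathrm{val}_G(z))\ge K$ for every $G\in\mathcal G$. A list is *reduced* if no item $x$ in it is covered by $L_x$ at level $b_x$.

**Lemma 6.** A reduced list whose levels are $O(\log W)$ has $O(\kappa k\Lambda)$ items.

*Proof.* No item has $\delta=0$. At most $\kappa$ items of each level have $\delta=\infty$, and by Lemma 3(a) these number $O(\kappa\Lambda)$. Every other item $x$ has a cell $z_x$ and a loss $G_x\in\mathcal G$ with $\mathrm{rank}_{G_x}(L_x,v_x)<K$, where $v_x=\mathrm{val}_{G_x}(z_x)$. Let $I$ consist of those of them whose level has the more common parity.

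Select each label independently with probability $1/(4K)$. Call $x\in I$ *good* if its label is selected and the other selected labels contribute less than $1/2$ to $\mathrm{rank}_{G_x}(L_x,v_x)$. By Markov's inequality, $x$ is good with probability at least $1/(8K)$. If $x$ is good, the $G_x$-values of those other labels in $L_x$ sum to less than $v_x/2$.

For good $x$, let $x^+$ be the newest item with the label of $x$ and level at least $b_x$. Sort the good items by $x^+$, newest first, breaking ties by increasing level. Fix a good $x$ and consider the good items $y$ sorted before it.

- Suppose $y$ has the label of $x$. Then $b_y<b_x$, since otherwise $x^+$ would be at least as new as $y^+$ and $x$ would come first. By parity, the cells of such $y$ have total $G_x$-value at most $v_x/3$.
- Suppose $y$ has another label. Then $y^+$ is newer than $x^+$, so $y^+\in L_x$. Hence the value of $z_y$ is at most that of its label in $L_x$. Good items with a common label differ in value by factors of at least 4. So the cells of such $y$ have total $G_x$-value at most $\frac43\cdot\frac{v_x}2$.

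The two totals add up to at most $v_x$. The pairs $(2^b,2^j)$ given by the cells of the good items therefore form a $1$-ladder with masses at most $W^{O(1)}$. By Lemma 3(b), $|I|/(8K)=O(\Lambda)$. ∎

The next lemma shows that a large rank certifies a large clustering cost.

**Lemma 7.** For every list $L$, loss $G$, number $v>0$ and set $S$ of at most $k$ centers,
$$\mathrm{rank}_G(L,\lambda^5v)\le 28\kappa k+29\sum_{y\in L}\min\{1,\ 2^{b_y}G(d(y,S))/v\}.$$

The reason is that a cell $(j,b)$ exhibits two heavy items at distance about $2^j$. Either one of them is far from $S$, or $S$ branches at scale $2^j$, and $k$ points branch only $O(k)$ times over all scales. The proof is in Appendix A.2.

### 3.2 Algorithm for Sliding Windows

Each item receives an independent random *height* $h_x$ with $\Pr[h_x\ge i]=2^{-i}$ for $i\ge0$.

> **Algorithm 1.** Upon the arrival of an item:
>
> 1. Discard the expired items, store the new item with level $0$, and let $L$ be empty.
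> 2. For each stored item $x$, from newest to oldest:
>    - (a) While $b_x\le h_x+1$ and $L$ covers $x$ at level $b_x$, increase $b_x$ by one.
>    - (b) If $b_x\le h_x$, append $x$ to $L$.
>    - (c) If $b_x>h_x+1$, delete $x$.

An item is *live* if $b_x\le h_x$. Its weight $w_x$ is $2^{b_x}$ if it is live and $0$ otherwise.

Older items never influence newer ones, so in analyzing a query we may assume that the stream starts with the queried window. In the analysis we also let step (a) run without the condition $b_x\le h_x+1$, even on deleted items. This changes neither $L$ nor the set of stored items. With this convention, *$b_x$ is at every time a function of the heights of the items newer than $x$.*

Let $n=W^{O(1)}$ be the number of items in a full window, and let $h_{\max}=\lceil\log(100n)\rceil$.

**Lemma 8.** For some $M=O(\kappa k\Lambda)$, with probability at least $0.99$, all window items have height at most $h_{\max}$ and fewer than $M$ of them are stored after every update.

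*Proof.* The height bound fails with probability at most $1/200$. After an update the live items form a reduced list. When the height bound holds, Lemma 6 therefore bounds their number by $M/4$ for a suitable $M$. By Lemma 3(a) we may take $M\ge8\ln(200n)$.

Fix a time and reveal the heights from newest to oldest. Given the newer heights and the event $h_x\ge b_x-1$ that $x$ is stored, $x$ is live with probability at least $1/2$. So the probability that $M$ items are stored, with at most $M/4$ of the first $M$ live, is at most $e^{-M/8}$. Take a union bound over the $n$ times. ∎

We make the space bound unconditional by evicting the oldest item whenever more than $M$ are stored, and by clearing the memory whenever a height exceeds $h_{\max}$. Under the event of Lemma 8, neither rule touches a window item.

**Lemma 9.** Let $G\in\mathcal G$, and let $f>0$ be such that $kf$ is at least the optimal $G$-cost of the window's items. With probability at least $1-300^{-\kappa k}$, whenever $L$ covers a window item $x$ at a level $b$,
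$$2^b\,G(\delta(x,b,L))<\lambda^6f/\kappa.$$

*Proof.* Let $S^*$ be optimal and put $v=f/\kappa$. For each window item $y$ let $Y_y=w_yG(d(y,S^*))/v$, with $w_y=1$ before $y$ arrives.

Reveal heights only as they are needed to decide whether an item stays live. Each increase in the level of a live item then doubles or zeroes one $Y_y$ by a fresh fair coin. Hence $\prod_y(1+Y_y)$ is a nonnegative martingale, and its initial value is at most $e^{\kappa k}$. By the maximal inequality, it ever reaches $2^{10\kappa k}$ with probability at most $(e/1024)^{\kappa k}\le300^{-\kappa k}$.

Suppose it does not. Since $1+Y\ge2^{\min\{1,Y\}}$, Lemma 7 gives $\mathrm{rank}_G(L,\lambda^5v)\le318\kappa k<K$ at all times. The claim is trivial if $\delta=0$. Otherwise covering forces $2^bG(2^j)<\lambda^5v$, because the rank is nonincreasing in its second argument. Finally, $G(\delta)\le\lambda G(2^j)$. ∎

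**Hosts.** For the rest of this subsection set $\kappa=1$, and feed each stream point to Algorithm 1 as $1000k$ separate items. Initially an item is its own *host*. When $x$ is deleted, all items it hosts pass to the nearest item of $L$ of level at least $h_x+1$. This item is newer than $x$ and, being live, has greater height.

For each height, a stored item records the $k+1$ newest timestamps among the items of that height which it hosts. These records are maintained exactly by merging and truncating. They take $O(k\log W)$ words per stored item.

**Queries.** Each unexpired record becomes a *client* located at its host. A set $S$ *serves within $u$* a client of height $h$ and host $y$ if $2^hG(d(y,S))\le u$. Let $u^*$ be the least $u$ such that some $k$ stored points serve all but $k$ clients within $u$. We return at most $k$ stored points that serve all but $k$ clients within $\lambda^4u^*$. The following result finds them efficiently.

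**Theorem 10 ([BCCN21, Theorem 4]).** Consider a finite metric space with positive radii $\rho(x)$, in which some set $S$ of at most $k$ points satisfies $d(x,S)\le\rho(x)$ for at least $m$ points $x$. A polynomial-time algorithm finds a set $S'$ of at most $k$ points with $d(x,S')\le9\rho(x)$ for at least $m$ points $x$.

To apply it, try in increasing order the candidates $u=2^hG(r)$, where $r\ge0$ is a distance between stored points. Give a client of height $h$ the largest such distance $r$ with $2^hG(r)\le u$ as its radius. Replace radius $0$ by $1/10$, and place co-located clients $1/100$ apart. The first success has $u\le u^*$, and $G(9r)\le\lambda^4G(r)$.

**Lemma 11.** Under the event of Lemma 9, every window item $x$ and its host $y$ satisfy $2^{h_x}G(d(x,y))=O(f)$.

*Proof.* Let $\delta_0,\delta_1,\dots$ be the distances between successive hosts of $x$. Heights increase strictly along this chain, so $G(\delta_i)<\lambda^6f\,2^{-h_x-i}$.

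Put $\theta=2^{-1/\log\lambda}$. Since $\sum_i\delta_i\ge d(x,y)$, some $i$ has $\delta_i\ge(1-\theta)\theta^i\,d(x,y)$. By (1), $G(\delta_i)=\Omega\big(2^{-i}G(d(x,y))\big)$, which gives the claim. ∎

**Lemma 12.** With probability at least $0.95$, the following holds for all sets $S$ and all $u>0$. If all but $k$ window items satisfy $2^{h_x}G(d(x,S))\le u$, then $\mathrm{cost}_G(P,S)=O(\mathrm{OPT}_G(P)+u)$.

*Proof.* Fix an optimal clustering of $P$, in which the cluster of center $c$ has $n_c$ points and cost $o_c$. Let $Q_c$ be the $500kn_c$ items of this cluster nearest to $c$, and let $r_c$ be their largest distance from $c$. Then $n_cG(r_c)\le2o_c$.

Let $N_c(b)$ count the items of $Q_c$ of height at least $b$. Its mean is $\mu_b=|Q_c|2^{-b}$. Put $\xi_c=\sup_{b\ge0}(\mu_b/2-N_c(b))^+$. By the Chernoff bound,
$$\mathbb E\,\xi_c\le\sum_{b\ge0}\frac{\mu_b}2e^{-\mu_b/8}\le\int_0^\infty e^{-t/8}\,dt=8.$$
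So $\sum_c\xi_c\le160k$ with probability at least $0.95$. Assume this holds.

Let $R_c=d(c,S)$. By (1), it suffices to bound $\sum_cn_cG(R_c)$. The centers with $R_c\le2r_c$ contribute at most $2\lambda\,\mathrm{OPT}_G(P)$.

For every other center, let $\beta_c\ge0$ be the least integer with $2^{\beta_c}G(R_c/2)>u$. All of $Q_c$ is at distance at least $R_c/2$ from $S$, so the items counted by $N_c(\beta_c)$ are among the $k$ exceptions. Summing over these centers,
$$\sum_c250k\,n_c2^{-\beta_c}\le k+160k,\qquad\text{so}\qquad\sum_cn_c2^{-\beta_c}<1.$$
In particular $\beta_c\ge1$. Minimality of $\beta_c$ now gives $G(R_c)\le2\lambda u2^{-\beta_c}$, and these centers contribute at most $2\lambda u$. ∎

**Theorem 13.** For every family $\mathcal G$ there is a sliding window algorithm that stores $O(k\Lambda)$ points, each with $O(k\log W)$ timestamps. For every time and every $G\in\mathcal G$, with probability at least $0.9$, it returns at most $k$ window points of cost $O(\mathrm{OPT}_G(P))$.

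*Proof.* Let $S^*$ be optimal for $P$, and let $f=1000\,\mathrm{OPT}_G(P)$. Assume first that $f>0$. The window's items have optimal cost $kf$.

Since $\Pr[2^{h_x}\ge t]\le1/t$, the expected number of items with $2^{h_x}G(d(x,S^*))\ge100f$ is at most $k/100$. With probability at least $0.9$, there are at most $k$ such items and the events of Lemmas 8, 9 and 12 all hold.

By Lemma 11, $S^*$ then serves all but $k$ clients within $O(f)$. Moving its centers to the nearest stored points shows that $u^*=O(f)$. So the output $S$ serves all but $k$ clients within $O(f)$.

An unrecorded window item shares its host and height with $k+1$ clients, and these must be served. Using Lemma 11 again, all but $k$ window items satisfy $2^{h_x}G(d(x,S))=O(f)$. Lemma 12 gives $\mathrm{cost}_G(P,S)=O(f)$.

If $\mathrm{OPT}_G(P)=0$, run the same argument with $f>0$ so small that the final bound is below $G(1)$. The cost is then zero. ∎

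**Running time.** Apart from the covering test, updates and queries take $\mathrm{poly}(k,\log W\Delta)$ time. For an arbitrary family we treat this test as given. For powers or Huber losses, $O(\log\Delta)$ members approximate all others within a constant factor on $[1,\Delta]$, and we run the algorithm on those.

For the family of all losses, replace the rank condition by the requirement that $K$ items of $L$ have cell $z$. This implies the rank condition for every $G$, and reduced lists then have $O(K\log W\log\Delta)$ items. So all three rows of the table are achieved in polynomial time.

### 3.3 A Matching Lower Bound

**Theorem 14.** Let $k\ge2$, $\alpha\ge1$ and $W\ge C(k\log\Delta)^3$ for a large constant $C$. For every family $\mathcal G$ and every $N\ge2$, there is a metric space with $O(kN\log W\log\Delta)$ points on which any algorithm that answers each query with an $\alpha$-approximation with probability at least $2/3$ needs $\Omega(k\Lambda\alpha^{-1}\log N)$ bits.

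Consequently, an algorithm for general metrics must store $\Omega(k\Lambda/\alpha)$ points, provided that its other memory is bounded independently of the metric space.

*Proof.* Put $\gamma=200\alpha\lambda$ and $k'=\lfloor k/2\rfloor$. Lemma 3 gives a $\gamma$-ladder of length $T\ge\Lambda/(8\gamma)$ with masses at most $\sqrt W$. By Theorem 4(a), $T=O(\log W\log\Delta)$.

Take $k'$ stars. For each $t\le T$, each star has $N$ leaves of *type* $t$ at distance $r_t$ from its hub. Truncate all distances at $\Delta$, and put different stars at distance $\Delta$. If $k$ is odd, add an extra point at distance $\Delta$ from all others.

Choose independent uniformly random leaves $v_{i,t}$ of type $t$ in star $i$. The stream begins with blocks $t=T,T-1,\dots,1$, where block $t$ holds $\lceil m_t\rceil$ copies of each $v_{i,t}$. Next come $\lceil\sqrt W\rceil$ copies of each hub and $k\lceil\sqrt W\rceil$ copies of the extra point, if there is one. The assumption on $W$ keeps the length at most $W$. Pad to length $W$ with copies of the first hub, and consider the memory state at this time.

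From this state and for any $t$, we can append copies of the first hub until exactly the blocks $T,\dots,t+1$ have expired, and then query $G_t$. Let $a=m_tG_t(r_t)$. The hubs, the leaves $v_{i,t}$ and the extra point form a solution of cost at most $2k'a/\gamma$. So an $\alpha$-approximation costs at most $k'a/(100\lambda)$. In particular, it contains the extra point.

The open balls of radius $r_t/2$ around the hubs and around all leaves of type $t$ are disjoint. Leaving the ball of a hub or of some $v_{i,t}$ without a center costs at least $a/\lambda$. Hence at most $k'/100$ of these $2k'$ balls are missed, and at most $k'/100$ centers remain for other balls. In at least $0.98k'$ stars, $v_{i,t}$ is therefore the only leaf of type $t$ whose ball contains a center.

The state thus lets us guess the $k'T$ independent symbols $v_{i,t}$ with average error at most $0.35$. By Fano's inequality its entropy is at least
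$$k'T\big(\log N-H_2(0.35)-0.35\log(N-1)\big)=\Omega(kT\log N),$$
where $H_2$ is the binary entropy. A point of the space takes $\log N+O(\log kT)$ bits, so letting $N\to\infty$ gives the bound on points. ∎

## 4 Coresets on Sliding Windows

We now run Algorithm 1 with one item per point, a larger $\kappa$, and no hosts. Let $\mathcal K$ be the set of live items with their weights $w_x$. The next two lemmas are proved in Appendix B.

**Lemma 15.** Let $G$ be a loss, and let $f>0$ satisfy $kf\ge\mathrm{OPT}_G(P)$. There are numbers $s_x\in(0,1]$ with $\sum_{x\in P}s_x=O(k)$, and a set $F\subseteq P$ with nearest-center map $\pi$ and clusters $P_c=\pi^{-1}(c)$, such that for every $x\in P$:

- (a) $G(d(x,\pi(x)))\le\lambda fs_x$;
- (b) $1/|P_{\pi(x)}|\le\lambda^2s_x$;
- (c) at most $1/s_x$ points $y\in P$ have $G(d(x,y))<fs_x$.

Summing (b) over $x$ gives $|F|=O(k)$.

**Lemma 16.** Let $G\in\mathcal G$ and $0<\epsilon<1$, with $s_x$ as in Lemma 15. Let $\Phi$ be a finite set of functions $g$ on $P$ with $|g(x)|\le s_x$, and let $\sigma_g\ge\max\{1,\sum_x|g(x)|\}$. Then $|\sum_x(w_x-1)g(x)|\le\epsilon\sigma_g$ for all $g\in\Phi$, except with probability
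$$O(k/\epsilon)\,30^{-\kappa}+\sum_{g\in\Phi}2e^{-\Omega(\epsilon^2\kappa\sigma_g)}.$$

Write $\mathrm{OPT}=\mathrm{OPT}_G(P)$ and take $f=\mathrm{OPT}/k$. If $\mathrm{OPT}=0$, take $f<G(1)/\lambda$ instead, which forces $d(x,\pi(x))=0$. Apply Lemma 16 with accuracy $\epsilon/\lambda^2$ to $s$ and to the functions $\mathbf 1_{P_c}/(\lambda^2|P_c|)$. If $\kappa\ge C\epsilon^{-2}\log(2k)$ for a large constant $C$, then with probability at least $0.99$,
$$\sum_{x\in P_c}w_x=(1\pm\epsilon)|P_c|\ \ \text{for all }c\in F,\qquad\sum_{x\in P}(1+w_x)\,G(d(x,F))=O(\mathrm{OPT}).\tag{2}$$

**Theorem 17.** For every family $\mathcal G$, a sliding window algorithm using $O(k\Lambda\log(2k))$ words answers each query with an $O(1)$-approximation with probability at least $0.9$.

*Proof.* Take $\epsilon=1/2$ and $\kappa=\Theta(\log(2k))$. Lemma 8 bounds the space.

By (1) and (2), for every $S$ both $\mathrm{cost}_G(P,S)$ and $\mathrm{cost}_G(\mathcal K,S)$ agree with $\sum_c|P_c|\,G(d(c,S))$ up to a constant factor and an additive $O(\mathrm{OPT})$. An $O(1)$-approximation for $\mathcal K$ is therefore one for $P$. ∎

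**Theorem 18.** Let $\mathcal G$ be a family of convex losses, let the points lie in $\mathbb R^D$, and let $0<\epsilon<1/2$. Algorithm 1 maintains a weighted set $\mathcal K$ of $\epsilon^{-O(1)}(D+\log k+\log\log W\Delta)\,k\Lambda$ window points with the following property. For every time and every $G\in\mathcal G$, with probability at least $0.9$,
$$\mathrm{cost}_G(\mathcal K,S)=(1\pm\epsilon)\,\mathrm{cost}_G(P,S)\quad\text{for all sets }S\subset\mathbb R^D\text{ of at most }k\text{ centers}.$$

*Proof.* It suffices to obtain relative error $O(\epsilon)$. If $\mathrm{OPT}=0$, then (2) already gives this. So assume $\mathrm{OPT}\ge G(1)$.

Put $H=\lambda(2/\epsilon)^{\log\lambda}$ and $\eta=\epsilon/H$. Whenever $|a-a'|\le e$,
$$|G(a')-G(a)|\le\lambda\epsilon\,G(a)+H\,G(e).\tag{3}$$
If $e\le\epsilon a$, this follows from convexity and $G(2a)\le\lambda G(a)$. Otherwise $a,a'\le2e/\epsilon$, and it follows from (1).

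For each $c\in F$ and each power of two $R\in[1/W,6\Delta/\eta]$, take an $(\eta R/2)$-net of the ball of radius $R$ around $c$. The union $\mathcal N$ of these nets has $\log|\mathcal N|=O(D\log(1/\eta)+\log k+\log\log W\Delta)$. Choose $\kappa$ to be a large constant multiple of $\eta^{-2}$ times this bound. Lemma 8 gives the claimed size.

*Centers in the net.* Let $S\subseteq\mathcal N$ with $|S|\le k$, and let $\varphi(x)=G(d(x,S))$. Let $\psi(x)$ be $\varphi(x)-\varphi(\pi(x))$ clipped to $\pm H\,G(d(x,F))$. By (3),
$$\varphi(x)=(1\pm\lambda\epsilon)\,\varphi(\pi(x))+\psi(x).$$
Apply Lemma 16 to the at most $|\mathcal N|^k$ functions $\psi/(H\lambda f)$, with accuracy $\eta$ and $\sigma=\Theta(k)$. With probability at least $0.99$, every such $S$ has $|\sum_x(w_x-1)\psi(x)|=O(\epsilon\,\mathrm{OPT})$.

The term $\varphi(\pi(x))$ is constant on clusters and sums to $O(\mathrm{cost}_G(P,S))$, so (2) controls it. Since $\mathrm{OPT}\le\lambda\,\mathrm{cost}_G(P,S)$, the relative error is $O(\epsilon)$.

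*Arbitrary centers.* Suppose first that no center of $S$ is within $\Delta/\eta$ of $F$. Then all window points are equally far from $S$ up to a factor $1\pm O(\eta)$, and (2) suffices.

Otherwise, discard the centers farther than $3\Delta/\eta$ from $F$, since they serve no point. Move each remaining center $y$ to a net point within $\eta(d(y,F)+1/W)$. This changes $d(x,S)$ by at most $\eta\,(d(x,S)+d(x,F)+1/W)$. Convexity gives $G(\eta t)\le\eta G(t)$, so by (3) the loss of $x$ changes by
$$O(\epsilon)\big(G(d(x,S))+G(d(x,F))+G(1)/W\big).$$
By (2), the cost on $P$ and the cost on $\mathcal K$ each change by $O(\epsilon)$ times the sum of that cost and $\mathrm{OPT}$. The claim now follows from the case of net centers. ∎

## Appendix A. Missing Proofs from Sections 2 and 3

### A.1 Proof of Theorem 4

Write $A=\log W$ and $B=\log\Delta$.

**(a)** If two pairs have the same $\lfloor\log m\rfloor$ and $\lfloor\log r\rfloor$, their costs are within a factor $2\lambda$ under every loss. So a $4\lambda$-ladder has at most $(A+1)(B+1)$ terms. Apply Lemma 3(c).

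**(b)** Take all pairs $(m,r)=(2^{8b},2^{8j})$ in range, with $b$ and $j$ integers. There are $\Omega(AB)$ of them. Order them by increasing $2b+3j$.

For the pair indexed by $(b_0,j_0)$, choose $\tau=2^{8j_0}$. The Huber loss is at most $2\min\{r^2,\tau r\}$. So the cost of an earlier pair, relative to this one, is at most $2\cdot16^{-u-|j-j_0|}$, where $u=2(b_0-b)+3(j_0-j)\ge0$. The numbers $u$ and $j$ determine the pair. The relative costs therefore sum to at most $2\big(\frac{16}{15}\cdot\frac{17}{15}-1\big)<1$. Part (a) gives the matching upper bound.

**(c), upper bound.** By Lemma 3(c), it suffices to bound the length $T$ of a $2$-ladder. Let $x_t=\log r_t\in[0,B]$ and $y_t=\log m_t\in[0,A]$. Each line $p\mapsto px_t+y_t$ exceeds all earlier lines by at least $1$ somewhere in $[0,p_{\max}]$.

Let $E_t$ be the upper envelope of the first $t$ lines on this interval. For $t\ge2$ let $u_t=E_t-E_{t-1}$, so that $u_t\ge0$ and $\max u_t\ge1$. Telescoping gives
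$$\sum_t\int u_t=O(A+B).$$

Where $u_t>0$ we have $E_t'=x_t$ and $E_{t-1}'=x_t-u_t'$. Elsewhere $u_t'=0$, apart from finitely many points. Hence
$$\int(u_t')^2=\int\big((E_{t-1}')^2-(E_t')^2\big)+2x_t\big(u_t(p_{\max})-u_t(0)\big).$$
The last term is at most $2B\,u_t(p_{\max})$. Telescoping again gives
$$\sum_t\int(u_t')^2=O\big(B(A+B)\big).$$

At most $O(A+B)$ indices have $u_t\ge1/2$ everywhere. For any other index, there is an interval $J$ on which $u_t\ge1/2$ and $u_t$ passes between $1/2$ and $1$. Then $\int u_t\ge|J|/2$ and $\int(u_t')^2\ge1/(4|J|)$, so the product of the two integrals is at least $1/8$. By Cauchy–Schwarz,
$$T=O(A+B)+O\Big(\sum_t\int u_t\cdot\sum_t\int(u_t')^2\Big)^{1/2}=O\big((A+B)\sqrt B\big).$$

The lines $\theta\mapsto p_{\max}(\theta y_t+x_t)$ have the same property, witnessed at $\theta=1/p$. They give $T=O((A+B)\sqrt A)$.

**(c), lower bound.** If $\min(A,B)<18$, repeatedly doubling $m$ or $r$ gives a ladder of length $\Omega(A+B)$ for $p=1$, which suffices.

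Otherwise let $q=\lfloor\sqrt{\min(A,B)/18}\rfloor$. Let $e=1$ if $B\ge A$, and $e=0$ if not. For integers $1\le\ell\le\max(A,B)/6$ and $1\le i\le q$, define a pair by
$$\log r=3(2qi+e\ell),\qquad\log m=3\big(3q^2-2qi-i^2+(1-e)\ell\big).$$
All these pairs are in range, and there are $\Omega((A+B)\sqrt{\min(A,B)})$ of them. Order them by increasing $\ell$.

For the pair indexed by $(\ell_0,i_0)$, choose $p=1+i_0/q\le2$. Then
$$\log(mr^p)=3\big(3q^2+i_0^2-(i-i_0)^2+(pe+1-e)\ell\big).$$
Since $pe+1-e\ge1$, the earlier pairs have total relative cost at most
$$\sum_{u\ge0}8^{-u}\sum_{i\in\mathbb Z}8^{-i^2}-1<1.\qquad∎$$

### A.2 Proof of Lemma 7

For a finite set $S'$, let $\mathrm{pack}(r)$ be the largest size of a subset whose pairwise distances are at least $r$.

**Claim 19.** Suppose $g$ points of $S'$ are pairwise at least $r$ apart, and each has a partner in $S'$ at a distance in $[r,R]$. Then $\mathrm{pack}(r/2)-\mathrm{pack}(2R+2r)\ge g/2$.

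*Proof.* Let $Q$ attain $\mathrm{pack}(2R+2r)$. If at least half of the $g$ points are at distance at least $r/2$ from $Q$, add them to $Q$.

Otherwise at least half are closer than $r/2$ to points of $Q$, and these points of $Q$ are distinct. Each of their partners is at a distance between $r/2$ and $R+r/2$ from the corresponding point of $Q$. So these partners are at least $r/2$ from $Q$ and from one another, and we add them instead. ∎

We now prove the lemma. For $u>0$, call an item $y$ *far* if $2^{b_y}G(d(y,S))\ge u$, and let $m(u)$ be the number of far items. We show that
$$\#\{\text{labels of value at least }\lambda^5u\}\le28\kappa k+29\,m(u).\tag{4}$$
Averaging (4) over $u\in(0,v)$ gives the lemma.

For each $j$, choose the most populous cell $(j,b)$ of value at least $\lambda^5u$. The left side of (4) equals the number of items in the chosen cells. At most $m(u)$ of these are far.

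Fix a chosen cell $(j,b)$. An item $y$ of level at least $b$ that is not far satisfies $G(d(y,S))<G(2^j)/\lambda^5\le G(2^j/32)$. It therefore lies within $2^j/32$ of $S$.

Among the items of the cell that are not far, pick a maximal set of *leaders* at pairwise distance at least $2^j/4$. Assign each such item to a leader closer than $2^j/4$. This forms *groups* of diameter less than $2^j/2$. Give each group a center in $S$ within $2^j/32$ of its leader. These centers are pairwise at least $2^j/8$ apart.

Consider a group of $g$ items. Its newest member has $\kappa$ newer items of level at least $b$ within distance $2^{j+1}$, and none of them is in the group. Its oldest member has at most $\kappa-1$ newer items of level at least $b$ at distance less than $2^j$, and $g-1$ of these are in the group. So $g\le\kappa$, and at least $g$ of the former $\kappa$ items are at distance at least $2^j$ from the oldest member. Call them *witnesses*. Their distances from the leader lie between $\frac34 2^j$ and $\frac94 2^j$.

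Form $S'$ by adding each far item to $S$ independently with probability $1/\kappa$. Call a group *split* if its center has a partner in $S'$ at a distance in $[2^j/8,\,3\cdot2^j]$. This happens if some witness is not far, since that witness is within $2^j/32$ of $S$. It also happens if some witness is added to $S'$. A group of $g$ items is thus split with probability at least $1-(1-1/\kappa)^g\ge g/(2\kappa)$.

By Claim 19, at most $2(\mathrm{pack}(2^{j-4})-\mathrm{pack}(2^{j+3}))$ groups are split at scale $j$. The sum over $j$ telescopes to at most $14|S'|$. Taking expectations, the total size of all groups is at most $2\kappa\cdot14\,(k+m(u)/\kappa)$. Adding the far items gives (4). ∎

## Appendix B. Missing Proofs from Section 4

### B.1 Proof of Lemma 15

Let $n(x,r)$ count the points of $P$ within distance $r$ of $x$, and set
$$s_x=\min_{r\ge0}\max\{G(r)/f,\ 1/n(x,r)\}.$$
The minimum is attained at a distance from $x$ to a point of $P$, and $0<s_x\le1$. For (c), take $r$ to be the largest such distance with $G(r)<fs_x$. Then $1/n(x,r)\ge s_x$.

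To bound the sum, let $x$ lie in an optimal cluster with center $c$, size $n_c$ and cost $o_c$. At least half of this cluster is within some distance $\rho$ of $c$ with $G(\rho)\le2o_c/n_c$. Taking $r=d(x,c)+\rho$ gives
$$s_x\le\frac{\lambda}{f}\Big(G(d(x,c))+\frac{2o_c}{n_c}\Big)+\frac2{n_c}.$$
Hence $\sum_xs_x\le(3\lambda+2)k$.

Let $r_x$ be the largest distance between two points of $P$, possibly $0$, with $G(r_x)\le fs_x$. Then $n(x,r_x)\ge1/s_x$, and $r_x$ is nondecreasing in $s_x$. Scan $P$ by increasing $s_x$, adding $x$ to $F$ when $d(x,F)>2r_x$. At the end $d(x,\pi(x))\le2r_x$, which gives (a).

Every $c\in F$ is more than $2r_c$ from all other points of $F$, so $|P_c|\ge n(c,r_c)\ge1/s_c$. For $c=\pi(x)$ we have $n(c,3r_x)\ge n(x,r_x)$, and therefore $s_c\le\lambda^2s_x$. This gives (b). ∎

### B.2 Proof of Lemma 16

Let $C_0=\max\{100,\lambda^6\}$, and let $\beta_x\ge0$ be the least integer with $2^{\beta_x}\ge C_0/(\kappa s_x)$. Call $x$ *unlucky* if $b_x>\beta_x$ at the time of the query.

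An unlucky item was once covered at level $\beta_x$. Under the event of Lemma 9, there are then $\kappa$ items $y$ of height at least $\beta_x$ with $G(d(x,y))<fs_x$. By Lemma 15(c), the expected number of such items is at most $\kappa/100$. So $x$ is unlucky with probability at most $300^{-\kappa k}+(e/100)^\kappa\le2\cdot30^{-\kappa}$.

The level $b_x$ is determined by the newer heights, and given them $w_x$ has mean $1$. Thus $\sum_{x\text{ unlucky}}(1+w_x)s_x$ has expectation $O(k)\,30^{-\kappa}$. By Markov's inequality it is at most $\epsilon/2$, except with probability $O(k/\epsilon)\,30^{-\kappa}$. This bounds the contribution of unlucky items for all $g$ at once.

Now fix $g$. The terms $(w_x-1)g(x)$ of the other items, taken from newest to oldest, are martingale differences. A term vanishes if $b_x=0$. Otherwise $2^{b_x}s_x\le2C_0/\kappa$, so the term is at most $2C_0/\kappa$ in absolute value and has conditional variance at most $(2C_0/\kappa)|g(x)|$.

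Freedman's inequality [Fre75] bounds the probability of a deviation $t$ by $2\exp(-t^2/(2V+2Rt/3))$, when the increments are at most $R$ in absolute value and the conditional variances sum to at most $V$. With $R=2C_0/\kappa$, $V=R\sigma_g$ and $t=\epsilon\sigma_g/2$, this is $2e^{-\Omega(\epsilon^2\kappa\sigma_g)}$. A union bound over $\Phi$ completes the proof. ∎
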